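# Weak Solution Sets of Strictly Pseudomonotone Vector Variational Inequalities Need Not Be Simply Connected

Claude

*Autonomous unpublished manuscript*

**Abstract:** On a compact convex set, the weakly efficient solutions of a continuous, strictly quasiconvex vector optimization problem form a contractible set. We show that the analogous statement for vector variational inequalities is false. For an explicit quadratic operator on a cylinder in $\mathbb R^6$, we construct a nonpolyhedral ordering cone in $\mathbb R^{43}$ for which the operator is strictly pseudomonotone and the weak solution set has an uncountable fundamental group. This set is neither contractible nor a neighborhood retract. It is nevertheless arcwise connected and locally arcwise connected, as is the weak solution set of every continuous, strictly pseudomonotone problem on a compact convex set.

**Keywords:** vector variational inequality; solution set; strict pseudomonotonicity; arcwise connectedness; fundamental group

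**MSC:** 49J40; 47J20; 90C29; 54F15

## 1. Introduction

Let $K$ be a nonempty compact convex subset of a Banach space $X$. Let $Y\ne\{0\}$ be a normed space, ordered by a closed, convex and pointed cone $C$ with nonempty interior. For a norm-continuous map $T:K\to L(X,Y)$, the vector variational inequality, which goes back to Giannessi [1], asks for $\bar x\in K$ such that
$$T(\bar x)(y-\bar x)\notin-\operatorname{int}C,\qquad \forall y\in K. \tag{VVI}$$
Its solutions are called weak solutions, and their set is denoted by $W(K,T)$. It is the case $F(x,y)=\{T(x)(y-x)\}$ of the generalized vector equilibrium problem.

Much work has been devoted to deciding whether one can move continuously within such solution sets. Lee et al. [2] treated strongly monotone operators. Gong [3] and Han and Huang [4] obtained connectedness theorems for equilibrium problems. Zhong et al. [5] proved path connectedness under strict pseudomonotonicity of all linear scalarizations, and Li and Wang [6] proved arcwise connectedness under strict natural quasi cone-concavity. These results rest on scalarization. For unbounded feasible sets, where monotone problems can have disconnected solution sets, see Hieu [7].

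In vector optimization, much more than arcwise connectedness is known. Contractibility theorems were proved by Peleg [8], Luc [9], Benoist [10], and Chen and Han [11]. In particular, the weakly efficient set of a continuous, strictly quasiconvex problem on a compact convex set is contractible ([11], Theorem 6.1). One may therefore ask whether the arcwise connectedness theorems are the first step of a contractibility theorem for strictly pseudomonotone problems.

We show that they are not. Theorem 1, which we need as a tool, says that strict pseudomonotonicity gives arcwise connectedness. Our main result, Theorem 2, says that simple connectedness can fail, even when $X$ and $Y$ are finite-dimensional and $T$ is a quadratic polynomial. The ordering cone in that theorem is specially constructed, and we make no such claim for the cone $\mathbb R^m_+$.

The construction borrows several ideas from topology. When two line defects cross, they leave a third one whose meridian is the commutator of theirs, as observed by Poénaru and Toulouse [12]. Iterating commutators along a binary tree is the principle behind gropes [13]. The last step adapts Griffiths' twin cone [14] and uses rapidly growing exponents in the manner of Higman [15].

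Section 2 collects definitions and tools. Section 3 proves arcwise connectedness, and Section 4 contains the construction.

## 2. Preliminaries

**Definition 1.** The map $T$ is *strictly $C$-pseudomonotone* on $K$ if, for all distinct $x,y\in K$,
$$T(x)(y-x)\notin-\operatorname{int}C\ \Longrightarrow\ T(y)(y-x)\notin-C. \tag{1}$$
By contraposition and an exchange of $x$ and $y$, this is equivalent to
$$T(x)(y-x)\in C\ \Longrightarrow\ T(y)(y-x)\in\operatorname{int}C. \tag{2}$$

**Remark 1.** For $C=\mathbb R_+$ this is the notion of Karamardian and Schaible [16]. Condition (2) holds if $y^*\circ T$ is strictly pseudomonotone for every $y^*\in C^*\setminus\{0\}$. It also holds if, on an open convex set containing $K$, all maps $x\mapsto T(x)(y-x)$ are strictly natural quasi $C$-concave in the sense of [6]. To see this, apply that concavity on segments ending at $y$.

**Lemma 1.** *The following statements hold.*

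(i) *([17], Chapter VIII) Let $A$ be a compact connected metric space in which every point has arbitrarily small connected neighborhoods. Then $A$ is arcwise connected and locally arcwise connected.*

(ii) *(Borsuk [18]) Let $H$ be a map from a compact metric space to a finite polyhedron. Every homotopy of the restriction of $H$ to a closed subset extends to a homotopy of $H$.*

(iii) *(Smale [19]) Let $A\to A'$ be a continuous surjection of compact metric spaces, where $A$ is connected and locally contractible. If all fibers are arcwise connected and locally arcwise connected, then $\pi_1(A)\to\pi_1(A')$ is surjective.*

The following notation is used in Section 4. Let $B$ be the closed unit ball of $\mathbb R^5$, and let $K=[0,1]\times B$. Points of $K$ are written $p=(t,x)$. We call $t$ the time and write $x_1$ for the first coordinate of $x$. A *state* is a pair $(p,v)\in P:=K\times B$. Differentiation along straight lines is denoted by
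$$D=\partial_t+v\cdot\nabla_x .$$

An affine ray $t\mapsto\ell(t)$ is identified with the set of its states $(t,\ell(t),\ell')$ with $0\le t\le1$. Script letters denote sets of states, and the corresponding italic letters denote their projections to $K$. Neighborhoods and boundaries are relative to $K$ or $P$. We write $a_+=\max\{a,0\}$ for the positive part of an expression. The letter $L$ denotes a positive constant that may change from line to line.

**Remark 2.** We *smooth* a Lipschitz function $\phi$ on $P$ by composing it with a slight homothetic contraction of $P$ and then convolving. The smoothings converge uniformly, and they preserve concavity in $v$ and independence of $v$. Suppose that $D\phi\ge k$ almost everywhere on an open subset of $P$, with $k$ continuous. Since $\nabla\phi$ is bounded and $D$ has continuous coefficients, the smoothings satisfy this inequality up to an error that tends to zero uniformly on compact subsets.

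## 3. Arcwise Connectedness

In this section, $X$, $Y$, $K$, $C$ and $T$ are as in the Introduction.

**Theorem 1.** *If $T$ is strictly $C$-pseudomonotone on $K$, then $W=W(K,T)$ is nonempty, compact, arcwise connected and locally arcwise connected.*

**Proof.** Clearly, $W$ is closed. A partition of unity gives a continuous map $s:K\setminus W\to K$ with $T(z)(s(z)-z)\in-\operatorname{int}C$. It has no fixed point, so $W\neq\emptyset$ by Schauder's theorem. By (1),
$$T(z)(z-x)\notin-C\qquad(x\in W,\ z\in K,\ z\ne x). \tag{3}$$

Fix $x_0\in W$ and $r>0$, and put $K_r=\{z\in K:\|z-x_0\|\le r\}$. By (3) and compactness, there is $\delta\in(0,r]$ such that
$$T(z)(z-w)\notin-C\qquad(z\in K,\ \|z-x_0\|=r,\ \|w-x_0\|\le\delta). \tag{4}$$
When $r>\operatorname{diam}K$, we may take $\delta=r$. By Lemma 1(i), it suffices to show that every $x_1\in W$ with $\|x_1-x_0\|\le\delta$ lies in the component of $x_0$ in $W\cap K_r$.

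Suppose not. Then $W\cap K_r$ is a disjoint union of compact sets $A_0\ni x_0$ and $A_1\ni x_1$. Choose continuous $\theta_0,\theta_1:K_r\to[0,1]$ with disjoint supports and with $\theta_i=1$ near $A_i$. The map
$$\Phi=\theta_0x_1+\theta_1x_0+(1-\theta_0-\theta_1)s:K_r\to K$$
is continuous, its last term being zero near $W$. Compose it with the radial retraction onto $K_r$. Schauder's theorem gives $z$ with $\Phi(z)-z=\lambda(z-x_0)$, where $\lambda\ge0$, and $\lambda=0$ unless $\|z-x_0\|=r$. At this point,
$$(1-\theta_0-\theta_1)(s(z)-z)=\theta_0(z-x_1)+(\theta_1+\lambda)(z-x_0).$$

Since $s$ has no fixed point, $\theta_0+\theta_1+\lambda>0$. Hence $T(z)(z-w)\in-C$ for some $w\in[x_0,x_1]$. By (4), $\|z-x_0\|<r$, so $\lambda=0$. Then exactly one $\theta_i(z)$ is positive, and $w=x_{1-i}\ne z$. This contradicts (3). $\square$

## 4. Failure of Simple Connectedness

From now on, $K=[0,1]\times B$. The following picture guides the construction. Read the relation $T(p)(1,v)\in\operatorname{int}C$ as "a particle with velocity $v$ is present at $p$". By (2), particles continue along straight lines. By convexity of $C$, all intermediate velocities appear when two particles meet. Apart from the face $t=0$, the solution set is the region free of particles.

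When two moving strings of particles cross, the intermediate velocities create a third string. We arrange such crossings along a binary tree, so that a small loop around the last string is a long iterated commutator. We then repeat this at infinitely many scales, while preserving (2).

**Definition 2.** Let $m\ge1$. Put $t_{-1}=-2$, $t_0=-1$ and $t_j=j/m$ for $1\le j\le m$. A *node* is a word $c$ of length at most $m$ in the letters $+,-$. Its *generation* is $j=j(c)=m-|c|$. It is *inner* if $j\ge1$, and a *leaf* otherwise.

A *tree of depth $m$* is a choice of vectors $b,e,g\in\mathbb R^5$ and of a vector $f_c\in\mathbb R^5$ for every node. For inner $c$, define recursively
$$e_\emptyset=e,\quad e_{c\pm}=f_c\pm g,\qquad \ell_\emptyset(t)=b,\quad \ell_{c\pm}(t)=\ell_c(t)\pm(t-t_j)e_c .$$
For $c\ne\emptyset$, the *edge* $c$ is the graph of $\ell_c$ over $[t_j,t_{j+1}]\cap[0,1]$. Let $\Gamma^\pm$ be the union of the edges whose first letter is $\pm$, and let $\Gamma=\Gamma^+\cup\Gamma^-$. The *fan* $\mathcal G_c$ consists of the rays
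$$\ell_c(t)+w(t-t_j)e_c,\qquad |w|\le1,\quad t\ge t_j .$$
Put $\mathcal G=\bigcup_c\mathcal G_c$. The tree is *admissible* if:

(A1) $|x|<1$ and $|v|<1$ on $\mathcal G$, and $\pm x_1>1/5$ on $\Gamma^\pm\cap\{t\le1/2\}$;

(A2) $e_c,f_c,f_{c+},f_{c-},g$ form a basis of $\mathbb R^5$ for every inner $c$;

(A3) $G_c\cap G_{c'}=\emptyset$ unless $c$ and $c'$ are equal, siblings, or parent and child.

For an admissible tree, fix a two-dimensional subspace $E$ complementary to $\operatorname{span}\{e_c,f_c,g\}$ for all inner $c$. Given $h>0$ and $M\ge1/h$, we enlarge each fan in two ways. In both, $|w|\le1$ and $t\ge t_j$:
$$\mathcal R^1_c:\quad \ell_c(t)+w(t-t_j)(e_c+\beta g)+\beta(t-t_{j-1})f_c+\zeta g,\qquad |\zeta|+|\beta|(t_j-t_{j-1})\le h;$$
$$\mathcal R^2_c:\quad \ell_c(t)+w(t-t_j)e_c+\eta+M|\eta|^2g,\qquad \eta\in E,\quad M|\eta|^2\le h.$$
Put $\mathcal R^i=\bigcup_c\mathcal R^i_c$. We always take $h\le1/m$ so small that, for all $M\ge1/h$, the sets $R^i_c$ satisfy (A3) and $|x|,|v|<1$ on $\mathcal R^i$. With translations acting on $x$,
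$$\mathcal R^2\text{ lies within distance }\sqrt{h/M}\text{ of }\ \mathcal G+[0,h]g\subseteq\mathcal R^1. \tag{5}$$

**Lemma 2.** *Admissible trees of depth one exist. Given an admissible tree of depth $m$ and a value of $h$, there is an admissible tree of depth $2m$ whose $\mathcal G'$, $\Gamma'$ and $b'$ lie in prescribed neighborhoods of $\mathcal G$, $\Gamma$ and $b$, and for which*
$$\Gamma'\cap R^1=\emptyset,\qquad G'\cap(G+[0,h]g)=\emptyset. \tag{6}$$

**Proof.** For any depth, (A2) holds for almost every choice of the vectors. We show the same for (A3). Let $c,c'$ be a pair to which (A3) applies, and let $o$ be their longest common prefix. We may assume $|c'|\ge|o|+2$. Let $o'$ be the child of $o$ that is a prefix of $c'$.

A common point of the two fans gives $\ell_c(t)+\xi e_c=\ell_{c'}(t)+\xi'e_{c'}$. This is a relation $\sum_k a_ke_k=0$ over the nodes $k$, with coefficients affine in $(t,\xi,\xi')$. Here $a_{o'}=\pm(t-t_{j(o')})$. If $c=o$, this coefficient is nonzero because $t\ge t_{j(o)}$. If $c\ne o$, it cannot vanish together with $a_o=\pm2(t-t_{j(o)})$.

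The only siblings that can both occur in the relation are $o+$ and $o-$. Hence the relation remains nontrivial when written in the free vectors $e,g,f_k$. It therefore imposes five independent linear conditions on their coordinates. As there are only three parameters, the exceptional choices form a null set.

For depth one, perturb the choice $e=(-1/2,0,0,0,0)$, with all other vectors zero.

For depth $2m$, start from $b'=b$, $e'=e$ and $g'=0$. For a word with letters $i_1,\dots,i_k$, put $f'_{i_1\cdots i_k}=0$ if $k$ is even, and $f'_{i_1\cdots i_k}=e_{i_1i_3\cdots i_k}$ if $k$ is odd. This inserts a trivial branching in the middle of every edge. Thus $\mathcal G'=\mathcal G$ and $\Gamma'^\pm=\Gamma^\pm$, and almost every small perturbation is admissible.

Finally, vary $b'$ alone, which translates the tree. The values violating (6) lie in finitely many smooth images of four-dimensional sets, so they form a null set in $\mathbb R^5$. $\square$

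The two enlargements have the same normal form at a branching.

**Lemma 3.** *Let $\mathcal R$ be $\mathcal R^1$ or $\mathcal R^2$. Let $c$ be inner of generation $j$, and put $\tau=t-t_j$. On $\{t>t_{j-1}\}$ there are smooth coordinates $(t,s,\lambda)$, $\lambda\in\mathbb R^4$, such that $s$ is affine and the level sets of $\lambda$ are half-planes. There are also compact sets $Z_\pm\subset\mathbb R^4$ such that, with $Z=Z_+\cap Z_-$, $w=Ds$ and $\mu=D\lambda$,*
$$\mathcal R_{c\pm}=\{\mu=0,\ \lambda\in Z_\pm,\ w=\pm1,\ s=\tau w\},$$
$$\mathcal R_c=\{\mu=0,\ \lambda\in Z,\ |w|\le1,\ s=\tau w,\ \tau\ge0\}$$
*in this chart. Moreover, $\operatorname{dist}(\lambda,Z)\le L\big(\operatorname{dist}(\lambda,Z_+)+\operatorname{dist}(\lambda,Z_-)\big)$.*

**Proof.** For $\mathcal R^1$, take $\lambda=(\beta,\beta_+,\beta_-,\zeta)$ and
$$x=\ell_c(t)+s(e_c+\beta g)+\beta(t-t_{j-1})\big(f_c+(\beta_++\beta_-)g\big)+(t-t_{j-2})(\beta_+f_{c+}+\beta_-f_{c-})+\zeta g,$$
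$$Z_\pm=\{\beta_\mp=0,\ |\beta|\le1,\ |\zeta\mp\beta(t_j-t_{j-1})|+|\beta_\pm|(t_{j-1}-t_{j-2})\le h\}.$$
These are coordinates by (A2). For $s=\pm\tau$ and $\beta_\mp=0$, the formula becomes the ray of $\mathcal R^1_{c\pm}$ whose parameters $(w,\beta,\zeta)$ have the values $(\beta,\ \beta_\pm,\ \zeta\mp\beta(t_j-t_{j-1}))$. Also $Z=\{\beta_\pm=0,\ |\zeta|+|\beta|(t_j-t_{j-1})\le h\}$, which gives $\mathcal R^1_c$. The distance inequality holds for any two intersecting polytopes, by Hoffman's error bound [20].

For $\mathcal R^2$, take $\lambda=(\beta_+,\beta_-,\eta)$ and
$$x=\ell_c(t)+se_c+(t-t_{j-1})(\beta_+e_{c+}+\beta_-e_{c-})+\eta+M|\eta|^2g,$$
with $Z_\pm=\{\beta_\mp=0,\ |\beta_\pm|\le1,\ M|\eta|^2\le h\}$. All assertions are then immediate. $\square$

Put $J_c=\{\lambda\in Z,\ |s|=\tau\}\subseteq R_c\cap(R_{c+}\cup R_{c-})$. By Lemma 3 and (A3), two distinct pieces $R_{c'}$ can meet only inside some $J_c$. Moreover, $J_c$ meets only $R_c$, $R_{c+}$ and $R_{c-}$, and the compact sets $J_c$ are pairwise disjoint. In particular, an edge without its endpoints meets only its own piece.

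The next lemma thickens a system of rays, keeping the sets of velocities convex.

**Lemma 4.** *Let $\mathcal R$ be a set of type $\mathcal R^1$ or $\mathcal R^2$, or a union of two such sets, possibly from different trees, with disjoint projections. For every neighborhood $\mathcal U$ of $\mathcal R$, there is a smooth function $\psi$ on $P$, concave in $v$, such that*
$$\mathcal R\subseteq\{\psi>0\},\qquad\{\psi\ge0\}\subseteq\mathcal U,\qquad D\psi>0\ \text{ on }\{\psi=0\}.$$

**Proof.** We construct a Lipschitz function $d\ge0$, convex in $v$, with zero set $\mathcal R$ and with $Dd\le Ld$ almost everywhere. Over a small neighborhood of $J_c$, use
$$d_c=|\mu|+|s-\tau w|+(|w|-1)_++(-\tau-|s|)_++|1+w|\operatorname{dist}(\lambda,Z_+)+|1-w|\operatorname{dist}(\lambda,Z_-).$$
It is convex in $v$, since $w$ and $\mu$ are affine in $v$. By Lemma 3, its zero set there is $\mathcal R$.

A line tangent to a level set of $\lambda$ stays in that level set. Thus the smooth function $D\mu$ vanishes where $\mu=0$, and so $|D\mu|\le L|\mu|$. Furthermore,
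$$Dw=D(s-\tau w)=0,\qquad D(-\tau-|s|)_+\le(|w|-1)_+,\qquad |D\operatorname{dist}(\lambda,Z_\pm)|\le|\mu|.$$
Hence $Dd_c\le Ld_c$.

We claim that, over compact sets missing $J_c$, the functions $d_c$ and $\operatorname{dist}(\cdot,\mathcal R)$ are comparable. The upper bound for $d_c$ follows from its Lipschitz property. It suffices to check the lower bound near each state of $\mathcal R$, using $(t,s,\lambda,w,\mu)$ as coordinates.

If $|w|<1$ at that state, then $\tau>0$, and the distance inequality of Lemma 3 applies. If $w=1$, it is enough to bound $|1-w|$ by $Ld_c$ nearby. Since the point is not in $J_c$, either $\lambda\notin Z_-$ or $\tau<0$. In the first case, use the last term of $d_c$. In the second, use the third term and
$$-\tau-|s|=s-\tau\ge|\tau|(1-w)-|s-\tau w|.$$
The case $w=-1$ is symmetric, and the claim follows.

A point outside all the $J_c$ lies in at most one piece. If it lies in none, use the constant function $1$ near it. Otherwise the piece is some $R_{c\pm}$, since $R_\emptyset=J_\emptyset$, and the point has $t>t_{j-1}$. Near it, use
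$$|\mu|+|s\mp\tau|+|w\mp1|+\operatorname{dist}(\lambda,Z_\pm).$$
These local functions are also convex in $v$, are comparable to $\operatorname{dist}(\cdot,\mathcal R)$, and satisfy the differential inequality. Take their neighborhoods with closures disjoint from all the $J_c$.

Now put $d=\sum_i\chi_id_i$, where the $d_i$ are the local functions and $(\chi_i)$ is a finite subordinate smooth partition of unity on $K$. The derivatives of the $\chi_i$ are supported away from all the $J_c$, where the local functions are mutually comparable. Therefore $Dd\le Ld$.

For $\delta>0$, the function $\phi=\delta\exp((L+1)t)-d$ satisfies $D\phi\ge\delta+L\phi$. Take $\delta$ small, and let $\psi$ be a sufficiently close smoothing of $\phi$. $\square$

We also need neighborhoods of $\Gamma$ that the rays of $\mathcal R^1$ can leave but not enter.

**Lemma 5.** *There is a smooth function $\varphi$ on $K$ such that $\varphi<0$ on $\Gamma$, the set $N=\{\varphi\le1\}$ lies in a prescribed neighborhood of $\Gamma$, and $D\varphi>0$ on $\mathcal R^1\cap\{0\le\varphi\le1\}$.*

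**Proof.** In the chart of Lemma 3 for $\mathcal R^1$, put
$$\sigma_c=\max\big\{|\lambda|,\ \big||s|-(-\tau)_+\big|\big\}.$$
Consider the union of the edges $c$, $c+$ and $c-$, with the other branching points removed. Near its compact subsets, $\sigma_c$ is comparable to $\operatorname{dist}(\cdot,\Gamma)$, and only the pieces $R^1_c$ and $R^1_{c\pm}$ occur.

Write $\underline D$ for the essential lower limit of $D$ at a state. We claim that $\underline D\sigma_c\ge0$ at each state of these pieces where $\sigma_c>0$. For the first entry of the maximum, use $\big|D|\lambda|\big|\le|\mu|$ and $\mu=0$. If the second entry vanishes at the state, it is inactive nearby. If it is positive, then $\tau>0$ and $sw>0$, so nearby it equals $|s|$ and has positive derivative. This proves the claim.

For each inner $c\ne\emptyset$, interpolate between $\sigma_c$ and the function of its parent by a smooth cutoff in $t$ along the middle third of the edge $c$. We obtain a Lipschitz function $\sigma$ near $\Gamma$, comparable to $\operatorname{dist}(\cdot,\Gamma)$, with $\underline D\sigma\ge-L\sigma$ on $\mathcal R^1\cap\{\sigma>0\}$. For small $r>0$, extend
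$$\min\{\sigma\exp((L+1)t)/r,\ 3\}-1$$
to $K$ by the value $2$. A close smoothing of this function has the required properties. $\square$

We turn to the topology of the complement of $R^2$. For inner $c$ of generation $j$, write
$$x=\ell_c(t)+se_c+yf_c+zg+\eta,\qquad\eta\in E,$$
and put
$$\alpha_\pm=z\mp y-M|\eta|^2,\qquad \xi_\pm=t-t_j\mp s,\qquad\Theta_{c\pm}=\alpha_\pm+i\xi_\pm .$$
The complex-valued function $\Theta_{c\pm}$ vanishes on $R^2_{c\pm}$.

Take $c=\emptyset$ and a sign $\varepsilon$. An *$\varepsilon$-meridian* is a circle
$$\{t=1-1/(4m),\ y=0,\ \eta=0,\ |\Theta_\varepsilon|=r\},\qquad r>0.$$
Its center is an interior point of the edge $\varepsilon$. Hence sufficiently small meridians miss $R^2$.

**Lemma 6.** *Fix an admissible tree of depth $m\ge2$, a value of $h$ and a sign $\varepsilon$. Let $N$ be a sufficiently small compact neighborhood of $\Gamma$, and let $O$ be an open neighborhood of $R^1$. The following holds for all sufficiently large $M$.*

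*If a compact set $V\subseteq K$ misses both $R^2$ and $O\cap\operatorname{bd}N$, then there is a continuous map $H$ from $V$ to a finite wedge of circles, with base point $*$, such that:*

(i) *$H=*$ outside $O\cap N$;*

(ii) *$\varepsilon x_1>1/5$ at every point where $t\le1/2$ and $H\ne*$;*

(iii) *$H$ is not null-homotopic on any $\varepsilon$-meridian contained in $V\cap N$.*

**Proof.** *Step 1: Cutting $N$ into pieces.* Cut $N$ at the times $(j-\frac12)/m$, $2\le j\le m$. If $N$ is small, this produces one compact piece $N_c$ around the branching point of each inner node $c$. The bottom of $N_c$ is the disjoint union of two slices $S_{c\pm}$, near the edges $c\pm$. For $c\ne\emptyset$, its top is the slice $S_c$. In the coordinates of $c$, we have $\xi_\mp<0$ on $S_{c\pm}$, and $\xi_+,\xi_->0$ on $S_c$.

Since $y$ and $z$ are small on $N_c$, the following hold there for every $M\ge1/h$:

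(a) A point lies in $R^2$ if $\Theta_{c+}=0$, or $\Theta_{c-}=0$, or $\alpha_+=\alpha_-=0$ and $\xi_+,\xi_-\ge0$.

(b) A point with $\eta=0$ lies in $R^1$ if $\xi_+=0$, or $\xi_-=0$, or $\xi_+,\xi_-\ge0$.

In (a), the condition $M|\eta|^2\le h$ follows from $M|\eta|^2=z\mp y$. In (b), the first chart of Lemma 3 has the same coordinate $s$, and $\lambda\in Z$.

Let $Q_c\subseteq N_c$ be the set where $\alpha_+,\alpha_-,\xi_+,\xi_-$ are all nonnegative. On $Q_c$, and on the sets $\{\Theta_{c\pm}\in[0,\infty)\}$, we have $|\eta|\le LM^{-1/2}$. By (b) and compactness, these three sets lie in $O$ for large $M$. Fix such an $M$.

*Step 2: A map on each piece.* Choose a continuous $\theta:N_c\to[0,\pi/2]$ that equals $\pi/2$ on $Q_c$ and vanishes outside $O$ and on the bottom. On $V\cap N_c$, put
$$a_\pm=\arg\big(\exp(-i\theta)\,\Theta_{c\pm}\big)\in[-\pi,\pi].$$
These are defined by (a), and neither vanishes outside $O$. They never vanish together. Indeed, a common zero would lie in $Q_c$, so that $\theta=\pi/2$ and $\alpha_+=\alpha_-=0$, contrary to (a).

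Let $S^1_+\vee S^1_-$ be two unit circles joined at the base point $-1$, and let $0<\delta<1$. For $(a_+,a_-)\ne(0,0)$, define
$$\kappa(a_+,a_-)=\exp\Big(\frac{i\pi a_\pm}{\delta|a_\mp|}\Big)\in S^1_\pm\qquad\text{if }|a_\pm|\le\delta|a_\mp|,$$
and let $\kappa$ be the base point otherwise. The ambiguity between the arguments $\pi$ and $-\pi$ does not affect the value. So $\kappa_c=\kappa(a_+,a_-)$ is continuous on $V\cap N_c$. For $\Theta\in\mathbb C\setminus\{0\}$, also put $k(\Theta)=\kappa(\arg\Theta,\pi)\in S^1$.

Call two maps *equivalent* if they are homotopic through maps that equal the base point outside $O$. Below we use finitely many deformations of the arguments. They do not depend on $\delta$, and they keep the arguments nonzero outside $O$. By compactness, one small $\delta$ makes all of them equivalences.

On $V\cap S_{c\pm}$ we have $a_\mp\in(-\pi,0)$. Deforming $a_\mp$ to $-\pi$ shows that $\kappa_c$ is equivalent there to $k(\Theta_{c\pm})$, with values in $S^1_\pm$.

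*Step 3: The top slice.* Let $c\neq\emptyset$. On $V\cap S_c$, deform the positive functions $\xi_\pm$ linearly to $1$, keeping $\theta$ fixed. As in Step 2, $a_+$ and $a_-$ never vanish together, and both are positive outside $O$. At the end, $a_\pm=\operatorname{arccot}\alpha_\pm-\theta$. Put
$$\Delta=-(a_++a_-)+i(a_+-a_-).$$
Since $\alpha_--\alpha_+=2y$, the imaginary part of $\Delta$ has the sign of $y$. Where $y=0$, its real part has the sign of $z-M|\eta|^2$. Indeed, this number is nonzero by (a), and $\theta=\pi/2$ when it is positive.

Compare $\Delta$ with $\Theta_c$, which is defined in the coordinates of the parent of $c$. On $S_c$, the affine function $\operatorname{Im}\Theta_c$ vanishes exactly on the hyperplane $\ell_c(t)+\operatorname{span}\{e_c,g\}+E$. So it is a nonzero multiple of $y$. On that hyperplane, $\operatorname{Re}\Theta_c=z-M|\eta|^2$. Consequently, the linear homotopy from $\Delta$ to one of $\Theta_c$, $\overline{\Theta_c}$ avoids $0$, and it avoids $[0,\infty)$ outside $O$.

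The function $\kappa$ is positively homogeneous of degree zero. Thus $\kappa(a_+,a_-)=\omega(\Delta/|\Delta|)$ for a based loop $\omega:S^1\to S^1_+\vee S^1_-$. In one turn around the origin, $(a_+,a_-)$ crosses the two axes alternately, and it crosses each axis once in each direction. Hence $\omega$ represents a commutator of generators of the two circles.

Outside $O$, the point $\Delta/|\Delta|$ lies in the arc around $-1$ on which $\omega$ is constant. The identity of $S^1$ is homotopic to $k$ through maps that send this arc into itself. Altogether, $\kappa_c$ is equivalent on $V\cap S_c$ to $\omega_c\circ k(\Theta_c)$, where $\omega_c$ is $\omega$ or its reverse.

*Step 4: Gluing.* Take a wedge with one circle for each leaf beginning with $\varepsilon$. For such a leaf $c$, let $u_c$ be the inclusion of its circle. For inner $c$ beginning with $\varepsilon$, put
$$u_c=(u_{c+}\vee u_{c-})\circ\omega_c .$$
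Inductively, $u_c$ represents a commutator of two nontrivial words in disjoint sets of free generators. Hence it is nontrivial.

On $V\cap N_c$, use the map $(u_{c+}\vee u_{c-})\circ\kappa_c$ if $c$ begins with $\varepsilon$, and the constant map if $c$ begins with $-\varepsilon$. On $V\cap N_\emptyset$, use $u_\varepsilon\circ k(\Theta_\varepsilon)$. By Steps 2 and 3, the maps on adjacent pieces are equivalent on their common slice. On $S_{-\varepsilon}$, this follows from $\operatorname{Im}\Theta_\varepsilon<0$.

By Lemma 1(ii), we can deform the map on each piece, keeping it fixed on the top slice and outside $O$, until it agrees with the maps below it. The maps then glue on $V\cap N$. Since $V$ misses $O\cap\operatorname{bd}N$, extension by $*$ gives a continuous map $H$ on $V$.

Property (i) holds by construction, and (ii) follows from (A1) when $N$ is small. On an $\varepsilon$-meridian, $H$ is freely homotopic to $u_\varepsilon$, which proves (iii). $\square$

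We now superpose infinitely many trees.

**Lemma 7.** *There are compact sets $K=N_0\supseteq N_1\supseteq\cdots$ and $C^3$ functions $\Psi_0,\Psi_1,\dots$ on $P$, concave in $v$, with the following properties. Put $N_\infty=\bigcap_nN_n$ and*
$$\mathcal S=\{\Psi_n\ge0\text{ for all }n\},\qquad\mathcal A=\{\Psi_n>0\text{ for all }n,\ p\notin N_\infty\},\qquad W_0=K\setminus A .$$

(i) *$\Psi_n>0$ over $K\setminus N_n$, the set $\mathcal A$ is nonempty, and $|x|,|v|<1$ on $\mathcal S$.*

(ii) *If $(p,v)\in\mathcal S$, $r>0$ and $p+r(1,v)\in K$, then $(p+r(1,v),v)\in\mathcal A$.*

(iii) *There are circles $\gamma_n\subseteq W_0$ shrinking to a point $p_\infty\in W_0\cap\{t=1\}$, pairwise disjoint compact sets $\Omega_n\not\ni p_\infty$, and continuous maps $H_n$ from $W_0$ to finite wedges of circles. The map $H_n$ is not null-homotopic on $\gamma_n$ and equals $*$ outside $\Omega_n$. Moreover, $(-1)^nx_1>1/5$ wherever $t\le1/2$ and $H_n\ne*$.*

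**Proof.** From now on, a subscript $n$ refers to the $n$th tree, which has depth $2^n$. With it we choose $h_n$, a function $\varphi_n$ from Lemma 5, and $N_n=\{\varphi_n\le1\}$.

The velocity changes at every branching point, so $\Gamma_n$ contains no segment of time length $2^{1-n}$. We take $N_n$ so small that it contains no such segment either, and small enough for Lemma 6. We will also choose functions $\psi_{n-1}$ from Lemma 4 so that
$$\mathcal R^1_n\subseteq\{\psi_{n-1}>0\},\qquad D\varphi_n>0\ \text{ on }\{\psi_{n-1}\ge0,\ 0\le\varphi_n\le1\}. \tag{7}$$

To start, choose the first tree by Lemma 2, then $h_1$ and $\varphi_1$. Apply Lemma 4 to $\mathcal R^1_1$ to obtain $\psi_0$ satisfying (7), with $|x|,|v|<1$ on $\{\psi_0\ge0\}$. Put $\Psi_0=\psi_0$. Given the $n$th tree, $h_n$, $\varphi_n$ and $\psi_{n-1}$, make the following choices in order.

1. By Lemma 2, choose the next tree and then $h_{n+1}$ so that
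$$\mathcal R^1_{n+1}\subseteq\{\psi_{n-1}>0\},\qquad R^1_{n+1}\cap(G_n+[0,h_n]g_n)=\emptyset,\qquad\Gamma_{n+1}\subseteq\{\varphi_n<0\}\setminus R^1_n .$$
Choose $\varphi_{n+1}$ with $N_{n+1}\subseteq\{\varphi_n<0\}\setminus R^1_n$.

2. Choose an open set $O_n\supseteq R^1_n$ that is contained in the projection of $\{\psi_{n-1}>0\}$ and whose closure misses $N_{n+1}$. Choose $M_n$ large enough for Lemma 6 with $N_n$, $O_n$ and the sign $(-1)^n$. By (5), we may also require
$$\mathcal R^2_n\subseteq\{\psi_{n-1}>0\},\qquad R^2_n\subseteq O_n\setminus R^1_{n+1}.$$

3. Choose a $(-1)^n$-meridian $\gamma_n\subseteq\{\varphi_n<0\}\setminus(R^2_n\cup R^1_{n+1})$ of diameter less than $2^{-n}$. This is possible because its center lies in $\Gamma_n\subseteq G_n$.

4. Apply Lemma 4 to $\mathcal R^2_n\cup\mathcal R^1_{n+1}$. Choose $\psi_n$ so that $\{\psi_n\ge0\}\subseteq\{\psi_{n-1}>0\}$, so that $\psi_n<0$ over $\gamma_n$, and so that (7) holds for $n+1$.

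In the first choice we also require $|b_{n+1}-b_n|<2^{-n}$. Now define
$$\Psi_n=\psi_n+\Lambda_n\big((\varphi_n)_+\big)^4 .$$
For large $\Lambda_n$, we have $\Psi_n>0$ wherever $\varphi_n\ge1$, and
$$D\Psi_n>0\quad\text{on }\{\psi_{n-1}\ge0,\ \Psi_n=0\}. \tag{8}$$
To prove (8), choose $\delta>0$ with $D\psi_n>0$ on $\{|\psi_n|\le\delta\}$. On the set in (8), $\psi_n\le0$, and the added term has nonnegative derivative by (7). This settles the case $\psi_n\ge-\delta$. Otherwise $\varphi_n>0$ and $\Lambda_n\varphi_n^4>\delta$. The derivative of the added term is then at least $4\Lambda_n^{1/4}\delta^{3/4}D\varphi_n$, which exceeds $\max|D\psi_n|$ for large $\Lambda_n$.

We verify (ii). Over $N_n$ we have $\Psi_{n-1}=\psi_{n-1}$. So (8) shows that $D\Psi_n>0$ whenever $\Psi_{n-1}\ge0$ and $\Psi_n=0$. Also $D\Psi_0>0$ on $\{\Psi_0=0\}$. By induction on $n$, every $\Psi_n$ is positive at all later times along a line starting in $\mathcal S$.

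By (7), such a line crosses $\{\varphi_n=1\}$ only outwards. If its endpoint were in $N_\infty$, the whole segment would therefore lie in every $N_n$. This contradicts the choice of $N_n$, and (ii) follows.

Near a point outside $N_\infty$, all but finitely many $\Psi_n$ are automatically positive. Hence $\mathcal A$ is open and $W_0$ is compact. We have $\gamma_n\subseteq W_0$, because $\Psi_n=\psi_n<0$ over $\gamma_n$.

On $\mathcal R^2_n$, we have $\Psi_k\ge\psi_k>0$ for $k\le n$. For $k>n$, we have $\Psi_k>0$ there because $R^2_n$ misses $N_{n+1}$. Thus $\mathcal R_n^2\subseteq\mathcal A$, which completes (i).

Over a point of $O_n\cap\operatorname{bd}N_n$ there is a state with $\psi_{n-1}>0$. This state has $\varphi_n=1$, and its position is outside $N_{n+1}$, so it too belongs to $\mathcal A$. Lemma 6 therefore applies with $V=W_0$ and gives $H_n$. The sets $\Omega_n=\overline{O_n}\cap N_n\subseteq N_n\setminus N_{n+1}$ and the point $p_\infty=\lim(1,b_n)\in N_\infty$ satisfy (iii). $\square$

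The sets $\mathcal S$ and $\mathcal A$ can be described by one fixed cone. For $p\in K$ and $u=(u_0,u')\in\mathbb R\times\mathbb R^5$, define
$$T(p)u=\big(u,\ p\otimes u,\ |p|^2u_0\big)\in\mathbb R^6\times\mathbb R^{36}\times\mathbb R=\mathbb R^{43}. \tag{9}$$

**Lemma 8.** *There is a closed, convex and pointed cone $C\subset\mathbb R^{43}$ such that, for $p\in K$ and $u\neq0$:*

(i) *$T(p)u\in C$ if and only if $u=r(1,v)$ with $r>0$ and $(p,v)\in\mathcal S$;*

(ii) *$T(p)u\in\operatorname{int}C$ if and only if $u=r(1,v)$ with $r>0$ and $(p,v)\in\mathcal A$.*

**Proof.** Identify $q\in\mathbb R^{43}$ with the function $q(p,v)=\langle q,T(p)(1,v)\rangle$. These functions are exactly the sums of a multiple of $|p|^2$ and a function that is separately affine in $p$ and $v$.

For $n\ge0$, $p_0\in N_n$ and $v_0\in B$, put
$$a(p,v)=\Psi_n(p,v_0)+\nabla_v\Psi_n(p,v_0)\cdot(v-v_0),$$
$$q_{n,p_0,v_0}(p,v)=\delta_n\big[a(p_0,v)+\nabla_pa(p_0,v)\cdot(p-p_0)\big]+|p-p_0|^2 .$$
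Concavity gives $a\ge\Psi_n$. By Taylor's theorem, for $\delta_n>0$ small, independently of $(p_0,v_0)$,
$$q_{n,p_0,v_0}\ge\delta_n\Psi_n\ \text{ on }P,\quad\text{with equality at }(p_0,v_0). \tag{10}$$
Take $\delta_n$ also so small that the first summand has norm at most $2^{-n}$ in $\mathbb R^{43}$. Let $\mathcal F$ consist of:

- all the functions $q_{n,p_0,v_0}$;
- the functions $|p-p_0|^2$ with $p_0\in N_\infty$;
- the functions $1-\nu\cdot v$ with $|\nu|=1$;
- a closed ball around the constant function $1$, so small that its elements are positive on $P$.

The second family contains all limits of the first as $n\to\infty$. Thus $\mathcal F$ is compact. It also spans $\mathbb R^{43}$ and does not contain $0$. Hence
$$C=\{y\in\mathbb R^{43}:\langle q,y\rangle\ge0\text{ for all }q\in\mathcal F\}$$
is a closed, convex and pointed cone, whose interior is given by the strict inequalities.

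If $T(p)u\in C$ and $u\ne0$, the third family forces $u=r(1,v)$ with $r>0$ and $v\in B$. By (10) and Lemma 7(i), for a fixed $n$, all the $q_{n,p_0,v_0}$ are nonnegative at $(p,v)$ exactly when $\Psi_n(p,v)\ge0$. The same holds with strict inequalities. The second family is always nonnegative, and it is positive exactly when $p\notin N_\infty$. The third family is positive on $\mathcal S$. Both assertions follow. $\square$

We can now prove the main result.

**Theorem 2.** *Let $K=[0,1]\times B\subset\mathbb R^6$, and let $T$ be the quadratic operator (9). There is a closed, convex and pointed cone $C\subset\mathbb R^{43}$ with nonempty interior such that:*

(i) *$T$ is strictly $C$-pseudomonotone on $K$;*

(ii) *$W(K,T)$ is compact, arcwise connected and locally arcwise connected;*

(iii) *the fundamental group of $W(K,T)$ is uncountable.*

**Proof.** Take $C$ from Lemma 8. Its interior is nonempty because $\mathcal A\ne\emptyset$. Lemmas 7(ii) and 8 give (2), which proves (i). Theorem 1 then gives (ii).

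A point $p$ fails to solve (VVI) exactly when $p-r(1,v)\in K$ for some $r>0$ and $(p,v)\in\mathcal A$. Since $|x|<1$ on $\mathcal A$,
$$W:=W(K,T)=W_0\cup(\{0\}\times B).$$

*Step 1: The loops.* By local arcwise connectedness, there are paths $\sigma_n$ in $W$ from $p_\infty$ to $\gamma_n$ whose diameters tend to zero. Pass to a subsequence and renumber, preserving parities, so that
$$\sigma_n\cup\gamma_n\subseteq\{t>1/2\}\setminus(\Omega_1\cup\dots\cup\Omega_{n-1}).$$

An *excursion* of a based loop in a wedge of circles is its restriction to the closure of a maximal interval on which it avoids $*$. Each excursion represents a generator, the inverse of a generator, or the identity. By uniform continuity, only finitely many are nontrivial. Their number bounds the word length of the loop, and this bound persists when any family of excursions is replaced by constant paths.

Define recursively
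$$\rho_n=\sigma_n\gamma_n^{\,2l_n+1}\sigma_n^{-1},$$
where $l_n$ is the total number of nontrivial excursions of $H_n\circ\rho_1,\dots,H_n\circ\rho_{n-1}$. The loop $H_n\circ\rho_n$ represents the $(2l_n+1)$st power of a nontrivial element of a free group. So its word length exceeds $2l_n$. For $k>n$, the loop $H_n\circ\rho_k$ is constant.

For an infinite set $I\subseteq\mathbb N$, let $\rho_I$ be the concatenation of the $\rho_n$, $n\in I$, in increasing order. It is a continuous loop at $p_\infty$. We claim that $\rho_I$ and $\rho_{I'}$ are not homotopic if $I\setminus I'$ contains infinitely many even and infinitely many odd numbers.

Suppose that $\rho_I\rho_{I'}^{-1}$ extends to a continuous map $\Phi:\mathbb D\to W$ of the closed disc. We regard $t$ and $x_1$ as functions on $\mathbb D$ by composing with $\Phi$. For $n\in I\setminus I'$, let $I_n$ be the open boundary arc that parametrizes $\rho_n$, and put
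$$U_n=\{z\in\mathbb D:\ t(z)>0,\ H_n(\Phi(z))\ne*\}.$$
These sets are open in $\mathbb D$ and pairwise disjoint.

*Step 2: Each $U_n$ contains a path from $I_n$ to $\{t<1/4\}$.* Otherwise $t\ge1/4$ on the union $U$ of the components of $U_n$ that meet $I_n$. Then $H_n\circ\Phi$ is defined and equal to $*$ on the boundary of $U$ relative to $\mathbb D$. So the map equal to $H_n\circ\Phi$ on $U$, and to $*$ elsewhere, is continuous on $\mathbb D$.

Its boundary loop is therefore trivial. That loop represents $w_1[H_n\circ\rho_n]w_2$, where $w_1$ and $w_2$ have word length at most $l_n$. This is impossible, since the middle factor has length greater than $2l_n$.

*Step 3: Planarity.* Let $z_n$ be the endpoint in $\{t<1/4\}$ of the path from Step 2. Let $z^+$ and $z^-$ be accumulation points of the $z_n$ with even and odd $n$, respectively. By Lemma 7(iii), $\pm x_1(z^\pm)\ge1/5$. Choose convex neighborhoods $V^\pm$ of $z^\pm$ in $\mathbb D$ on which $t<1/2$ and $\pm x_1>0$. They are disjoint. By the same lemma, $V^+$ misses every odd $U_n$, and $V^-$ misses every even $U_n$.

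Choose $n_1<n_2<n_3<n_4$ in $I\setminus I'$, with $n_1,n_3$ even and $z_{n_1},z_{n_3}\in V^+$, and with $n_2,n_4$ odd and $z_{n_2},z_{n_4}\in V^-$. Then $I_{n_1}$ and $I_{n_3}$ are joined by a path in $U_{n_1}\cup V^+\cup U_{n_3}$. Likewise, $I_{n_2}$ and $I_{n_4}$ are joined by a path in $U_{n_2}\cup V^-\cup U_{n_4}$. These paths are disjoint, although their endpoints alternate on the boundary of the disc. This contradiction proves the claim.

Finally, take uncountably many infinite sets $J\subseteq\mathbb N$ with pairwise finite intersections. By the claim, the sets $I=\{2i,2i+1:i\in J\}$ give pairwise distinct elements of $\pi_1(W,p_\infty)$. $\square$

**Corollary 1.** *The solution set $W$ in Theorem 2 has the following properties.*

(i) *It is not contractible, and it is not a retract of any of its neighborhoods in $K$.*

(ii) *It cannot be written as $\bigcup_{\lambda\in\Lambda}Q(\lambda)$, where $\Lambda$ is a compact convex subset of a Euclidean space, $Q$ is a continuous set-valued map with nonempty closed convex values, and all the sets $\{\lambda:p\in Q(\lambda)\}$ are convex.*

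**Proof.** A compact neighborhood retract in $K$ is a retract of a finite polyhedron, so its fundamental group is finitely generated. Hence (i) follows from Theorem 2.

Suppose that $W$ had a representation as in (ii). Nearest-point projection onto $Q(\lambda)$ retracts $\Lambda\times K$ onto the graph of $Q$. This graph is therefore compact, contractible and locally contractible. It projects onto $W$ with convex fibers, so $\pi_1(W)$ would be trivial by Lemma 1(iii). $\square$

**Remark 3.** When $X$ and $Y$ are finite-dimensional, the scalarization argument of [6] yields a representation of the kind in Corollary 1(ii), with $\Lambda$ a base of $C^*$. The corollary shows that no choice of parameters, linear or otherwise, gives such a representation for all strictly pseudomonotone problems.

## 5. Conclusions

For continuous operators on compact convex sets, strict pseudomonotonicity guarantees that any two weak solutions are joined by an arc of weak solutions. It does not guarantee that two such arcs can be deformed into each other, even for a quadratic operator in finite dimensions. The contractibility theory of strictly quasiconvex vector optimization thus does not extend to strictly pseudomonotone vector variational inequalities with general ordering cones.

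The cone in Theorem 2 is not semialgebraic, since otherwise $W$ would be a compact semialgebraic set and would have a finitely generated fundamental group. We have not determined whether simple connectedness can fail for a continuous, strictly pseudomonotone operator with $C=\mathbb R^m_+$, or whether the dimension six can be lowered.

## References

1. Giannessi, F. Theorems of alternative, quadratic programs and complementarity problems. In *Variational Inequalities and Complementarity Problems*; Cottle, R.W., Giannessi, F., Lions, J.-L., Eds.; Wiley: New York, NY, USA, 1980; pp. 151–186.
2. Lee, G.M.; Kim, D.S.; Lee, B.S.; Yen, N.D. Vector variational inequality as a tool for studying vector optimization problems. *Nonlinear Anal.* **1998**, *34*, 745–765.
3. Gong, X.H. Connectedness of the solution sets and scalarization for vector equilibrium problems. *J. Optim. Theory Appl.* **2007**, *133*, 151–161.
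4. Han, Y.; Huang, N.J. The connectedness of the solutions set for generalized vector equilibrium problems. *Optimization* **2016**, *65*, 357–367.
5. Zhong, R.Y.; Wang, Y.L.; Fan, J.H. Connectedness of solution sets for weak vector variational inequalities on unbounded closed convex sets. *Abstr. Appl. Anal.* **2013**, *2013*, 431717.
6. Li, Q.; Wang, S. Arcwise connectedness of the solution sets for generalized vector equilibrium problems. *Mathematics* **2021**, *9*, 2532.
7. Hieu, V.T. Disconnectedness and unboundedness of the solution sets of monotone vector variational inequalities. *arXiv* **2018**, arXiv:1804.01078.
8. Peleg, B. Topological properties of the efficient point set. *Proc. Am. Math. Soc.* **1972**, *35*, 531–536.
9. Luc, D.T. *Theory of Vector Optimization*; Springer: Berlin, Germany, 1989.
10. Benoist, J. Contractibility of the efficient set in strictly quasiconcave vector maximization. *J. Optim. Theory Appl.* **2001**, *110*, 325–336.
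11. Chen, B.; Han, Y. Contractibility of the solution sets for set optimization problems. *arXiv* **2023**, arXiv:2311.15185.
12. Poénaru, V.; Toulouse, G. The crossing of defects in ordered media and the topology of 3-manifolds. *J. Physique* **1977**, *38*, 887–895.
13. Cannon, J.W. The recognition problem: What is a topological manifold? *Bull. Am. Math. Soc.* **1978**, *84*, 832–866.
14. Griffiths, H.B. The fundamental group of two spaces with a common point. *Quart. J. Math.* **1954**, *5*, 175–190.
15. Higman, G. Unrestricted free products, and varieties of topological groups. *J. Lond. Math. Soc.* **1952**, *27*, 73–81.
16. Karamardian, S.; Schaible, S. Seven kinds of monotone maps. *J. Optim. Theory Appl.* **1990**, *66*, 37–46.
17. Nadler, S.B., Jr. *Continuum Theory: An Introduction*; Marcel Dekker: New York, NY, USA, 1992.
18. Borsuk, K. *Theory of Retracts*; PWN: Warsaw, Poland, 1967.
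19. Smale, S. A Vietoris mapping theorem for homotopy. *Proc. Am. Math. Soc.* **1957**, *8*, 604–610.
20. Hoffman, A.J. On approximate solutions of systems of linear inequalities. *J. Res. Natl. Bur. Stand.* **1952**, *49*, 263–265.
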